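\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetArgSty{textnormal}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\ft}{\operatorname{ft}}
\newcommand{\COST}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\up}[1]{\lceil #1\rceil_G}
\AddToHook{env/proof/end}{\leavevmode\qed}

\title{Optimal Approximation of $\ell_p$-Norm Set Cover\\ on Parallel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Parallel Min-Sum Set Cover}, sets are scheduled on $m$ machines so as to minimize the weighted sum of the times at which the elements are covered. Szyfelbein gave approximation ratios of $6.33$ for identical machines and $10.02$ for unrelated machines. We determine the approximability of this problem for every $\ell_p$-norm of the covering times. For each fixed rational $p\ge1$ we give a deterministic polynomial-time $(p+1)^{1+1/p}$-approximation algorithm on unrelated machines. No smaller constant is possible unless $P=NP$, even on one machine. For the sum the ratio is exactly $4$. If the machines are identical and each element lies in at most $f$ sets, the ratio drops to $\bigl(\frac{f(p+1)}{f+p}\bigr)^{1+1/p}+\epsilon$, provided that $f\ge4p+5$, or that $p=1$ and $f\ge3$. For the maximum weighted covering time of $n$ elements on unrelated machines we obtain the ratio $\ln n+2$, whose leading constant is also optimal unless $P=NP$.
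\end{abstract}

\section{Introduction}

Suppose that an operator has to bring mobile signal to $n$ villages, which form a universe $\cU$. There are $k$ possible sites for a mast. Each site serves a set of villages, and these sets form a family $\cS$. The operator employs $m$ crews, and the time needed to raise a mast depends on both the site and the crew. If the crews are to minimize the average wait for a signal, we get \textsc{Parallel Min-Sum Set Cover} (PMSSC), introduced by Szyfelbein~\cite{Szy}. A plan with a good average may, however, leave some villages waiting for very long. The usual remedy is to minimize the $\ell_p$-norm of the waiting times, which moves from the sum to the maximum as $p$ grows. We call the resulting problem $\ell_p$-PMSSC.

On one machine with unit costs, the best achievable ratio is $(p+1)^{1+1/p}$~\cite{BBFT}. We show that the same ratio is achievable on any number of unrelated machines.

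\subsection{Our results and techniques}

The main theorem of~\cite{Szy} turns a $\gamma$-approximation for the \textsc{Parallel Densest Subfamily} problem into a $4\gamma$-approximation for PMSSC. The table compares the resulting ratios with ours. All of our algorithms are deterministic, and $H_n\le\ln n+1$ is the $n$-th harmonic number.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
\hline
Norm & Machines & Ratio in \cite{Szy} & This paper & $NP$-hard ratio\\
\hline
$p=1$ & identical & $\frac{4e}{e-1}+\epsilon$ & $4$ & $4-\epsilon$ \cite{FLT}\\
$p=1$ & unrelated & $4\bigl(\frac{e}{e-1}\bigr)^2+\epsilon$ & $4$ & $4-\epsilon$ \cite{FLT}\\
fixed $p>1$ & unrelated & -- & $(p+1)^{1+1/p}$ & $(p+1)^{1+1/p}-\epsilon$ \cite{BBFT}\\
$p=\infty$ & unrelated & -- & $H_n+1$ & $(1-\epsilon)\ln n$ \cite{DS}\\
\hline
\end{tabular}
\end{center}

The first three rows are Theorem~\ref{thm:main}, our main result, and the last is Theorem~\ref{thm:due}. Theorem~\ref{thm:freq} goes below these constants on identical machines when the frequency is bounded. For example, it gives $9/4+\epsilon$ for the sum if every element lies in at most three sets.

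A better algorithm for the densest subfamily would not be enough. That problem asks for an assignment maximizing the covered weight divided by the makespan. With unit costs, the best single time slot of an assignment is at least as dense as the whole assignment. The problem is then \textsc{Maximum Coverage}, so $\gamma\ge e/(e-1)$ unless $P=NP$~\cite{Feige}.

Instead, we round a time-indexed linear program, starting from the kernel method that Bansal et al.~\cite{BBFT} developed for one machine and unit costs. Every set receives a random target start time on every machine, and each machine runs its sets in the order of these targets. Two new losses appear. First, an element has to wait for the whole processing time of the set covering it, however many machines there are. Second, a long set that is drawn early with a small probability delays everything behind it. The expected load hides this effect, but the $p$-th moment does not. The ratio is already tight for very short sets, so neither loss can be absorbed in the constant.

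We pay for both from one source. The linear program charges an element at the \emph{end} of a processing interval, while the machine time is spent, on average, at its \emph{midpoint}. We anchor the kernel strictly between these two points. The gap to the end pays for the length of the covering set (Lemma~\ref{lem:target}). The gap to the midpoint pays for the fluctuations that the set causes at all later times, and it even bounds an exponential moment of the load (Lemmas~\ref{lem:one} and~\ref{lem:load}). Exponential moments factorize, which lets us derandomize. The small surplus that remains cancels the discretization error, so the main ratio has no additive $\epsilon$.

\subsection{Related Work}

Feige, Lov\'asz and Tetali~\cite{FLT} showed that the greedy algorithm is a $4$-approximation for \textsc{Min-Sum Set Cover} and that every smaller constant is $NP$-hard to achieve. Munagala et al.~\cite{MBMW} extended the upper bound to sets with costs, and Happach et al.~\cite{HHL} placed it in a framework for min-sum ordering problems. Szyfelbein~\cite{Szy} carried the greedy approach over to parallel machines. That paper also treats precedence constraints, which we do not consider.

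The $\ell_p$ objective on one machine was studied by Golovin et al.~\cite{GGKT}, who proved that the greedy algorithm is an $\mathcal{O}(p)$-approximation. Bansal et al.~\cite{BBFT} established the threshold $(p+1)^{1+1/p}$. Their paper is the closest to ours in technique. Our logarithmic kernel is the cumulative form of their kernel $(p+1)/t$, and our kernel for bounded frequency generalizes the one behind their $16/9$-approximation for \textsc{Min-Sum Vertex Cover}. The convexity step in Lemma~\ref{lem:target} also follows their analysis. When elements have to be covered several times, kernel rounding has recently given the ratios $4.509$~\cite{BZ} and $4$~\cite{SXZ}. Both results concern the sum, one machine and unit costs.

We also use several standard tools. Geometric time grids in scheduling relaxations appear in the work of Hall et al.~\cite{HSSW}. Schulz and Skutella~\cite{SS} rounded time-indexed programs independently on unrelated machines, and used the half of a job that follows its midpoint to pay for its own length. Pessimistic estimators are due to Raghavan~\cite{Rag}, and pipage rounding to Ageev and Sviridenko~\cite{AS}.

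\subsection{Motivation and Applications}

Norms other than the sum arise whenever a long wait is worse than several short ones.
\begin{enumerate}
\item \textbf{Inspection:} Teams inspect overlapping parts of a pipeline, one point of which leaks. If the damage grows quadratically until the leak is found, minimizing the expected damage is the case $p=2$.
\item \textbf{Public services:} When facilities are opened over time, the parameter $p$ sets the balance between the average resident and those who are served last.
\item \textbf{Promised dates:} If every customer has been promised a date, the largest factor by which a promise is missed is a weighted maximum of covering times.
\end{enumerate}

\section{Preliminaries}

We follow the notation of~\cite{Szy}. An instance consists of a universe $\cU$ of $n\ge1$ elements, a family $\cS$ of $k$ sets whose union is $\cU$, machines $[m]=\{1,\dots,m\}$, costs $c(S,j)$ and weights $w(u)$. Costs and weights are positive integers. This loses no generality, since sets of cost zero can be run first and elements of weight zero can be covered last. The machines are \emph{identical} if $c(S,j)=c(S)$ for all $j$, and \emph{unrelated} in general. The number $m$ is part of the input. The \emph{frequency} of an instance is the largest number of sets containing one element.

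A schedule $\sigma$ gives each machine a sequence of sets, and these sets must together cover $\cU$. The \emph{finish time} $\ft(\sigma,S)$ is the total cost of $S$ and the sets preceding it on its machine. The \emph{covering time} $\ct(\sigma,u)$ is the least finish time of a set containing $u$. The problem $\ell_p$-PMSSC is to minimize
\[
\COST_p(\sigma)=\Bigl(\sum_{u\in\cU}w(u)\,\ct(\sigma,u)^p\Bigr)^{1/p},
\]
and we write $\OPT\ge1$ for the optimum. We allow a set to appear on several machines, because keeping only its earliest finishing copy increases no covering time. A schedule that runs each set at most once per machine ends by time
\[
C=\max_{j\in[m]}\sum_{S\in\cS}c(S,j).
\]

Until Section~\ref{sec:due}, $p\ge1$ is a fixed rational number, and $\delta\le1/2$ is the reciprocal of a positive integer. By \emph{polynomial} we mean polynomial in the input size and $1/\delta$. The \emph{grid} $G$ consists of the numbers $\delta(1+\delta)^i$ for $i=0,1,\dots$, up to the first one that is at least $C$. It has polynomial size. For $0\le s\le C$, let $\up{s}$ be the least grid point that is at least $s$. Then
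\begin{equation}\label{eq:grid}
\up{s}\le\max\{\delta,(1+\delta)s\}.
\end{equation}
We write $s^+=\max\{s,0\}$, and $|I|$ for the length of an interval $I$.

\section{General scheme of approximating $\ell_p$-PMSSC}\label{sec:scheme}

We first show when random target start times can be turned into a good schedule. Afterwards we construct such targets from a linear program.

A \emph{lottery} is a numbered family of \emph{tickets}. Ticket $i$ has a fixed set $S_i$, a fixed cost $c_i$, a random machine $J_i$ with $c(S_i,J_i)=c_i$, and a random \emph{target start} $V_i\in G\cup\{\infty\}$. All the variables $J_i$ and $V_i$ are mutually independent. Every set has at least one ticket, and two tickets of the same set never receive the same machine. The \emph{target covering time} of an element $u$ is
\[
K_u=\min\Bigl\{C,\ \min_{i\colon u\in S_i}(V_i+c_i)\Bigr\}.
\]

\begin{algorithm}[H]
\caption{Scheduling by target starts}\label{alg:scheme}
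\textbf{Input:} An instance $(\cU,\cS,m,c,w)$ and a lottery

Draw $J_i$ and $V_i$ for every ticket $i$

\For{$j\in[m]$}{
Let $\pi(j)$ list the sets $S_i$ with $J_i=j$ by non-decreasing $V_i$, including those with $V_i=\infty$
}
\Return $\pi$
\end{algorithm}

\begin{theorem}\label{thm:scheme}
Let $\eta\ge0$, and suppose that one of the following conditions holds.
\begin{itemize}
\item[(a)] Every ticket has $V_i\ge c_i$ with probability one, and for all $j\in[m]$ and $v\in G$,
\[
\sum_i\Pr[J_i=j,\,V_i\le v]\,\bigl(e^{pc_i/v}-1\bigr)\le p(1-\eta).
\]
\item[(b)] We have $p=1$ and $\eta=0$, and for all $j\in[m]$ and $v\in G$,
\[
\sum_i\Pr[J_i=j,\,V_i\le v]\,c_i\le v.
\]
\end{itemize}
Then Algorithm~\ref{alg:scheme} gives $\E[\ct(\pi,u)^p]\le e^{-p\eta/2}\,\E[K_u^p]$ for every $u\in\cU$. If the probabilities of the lottery can be computed to polynomially many bits in polynomial time, then a deterministic polynomial-time algorithm finds a schedule $\pi$ with
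\[
\COST_p(\pi)^p\le e^{-p\eta/2}\sum_{u\in\cU}w(u)\,\E[K_u^p]+\delta.
\]
\end{theorem}

\begin{proof}
Every set is scheduled, and at most once per machine. Hence $\pi$ is feasible and ends by time $C$. Fix $u\in\cU$. We define a random variable $\Phi_u$ that bounds $\ct(\pi,u)^p$ from above in every outcome.

If $K_u=C$, let $\Phi_u=C^p$. Otherwise, the \emph{leader} of $u$ is the lowest-numbered ticket $i$ with $u\in S_i$ and $V_i+c_i=K_u$. Write $v=V_i$ and $j=J_i$, and let
\[
L=\sum_{i'\ne i}c_{i'}\,\mathbf{1}[J_{i'}=j,\,V_{i'}\le v].
\]
The set $S_i$ finishes on machine $j$ by time $L+c_i$, so
\[
\ct(\pi,u)\le L+c_i=K_u\Bigl(1+\frac{L-v}{K_u}\Bigr)\le K_u\,e^{(L-v)/K_u}.
\]
We put $\Phi_u=K_u^p\,e^{p(L-v)/K_u}$ in case (a), and $\Phi_u=L+c_i$ in case (b).

Now fix $i$, $j$ and $v$ with $K=v+c_i<C$. Let $\cE$ be the event that $i$ is the leader, $J_i=j$ and $V_i=v$, and suppose that $\Pr[\cE]>0$. Besides fixing ticket $i$, this event only imposes a constant lower bound, strict or weak, on each other $V_{i'}$ with $u\in S_{i'}$. The tickets therefore remain independent given $\cE$. Conditioning on a lower bound cannot make $V_{i'}\le v$ more likely, and it does not affect $J_{i'}$. Thus, for $i'\ne i$,
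\[
\Pr[J_{i'}=j,\,V_{i'}\le v\mid\cE]\le\Pr[J_{i'}=j,\,V_{i'}\le v].
\]
In case (b) this gives $\E[L\mid\cE]\le v$, and so $\E[\Phi_u\mid\cE]\le K$. In case (a) it gives
\[
\E\bigl[e^{pL/v}\mid\cE\bigr]\le\prod_{i'\ne i}\Bigl(1+\Pr[J_{i'}=j,\,V_{i'}\le v]\bigl(e^{pc_{i'}/v}-1\bigr)\Bigr)\le e^{p(1-\eta)}.
\]
Here $v\ge c_i$, so $1/2\le v/K\le1$. By Jensen's inequality,
\[
\E[\Phi_u\mid\cE]\le K^p\,\E\bigl[e^{p(L-v)/v}\mid\cE\bigr]^{v/K}\le e^{-p\eta/2}K^p.
\]

It remains to treat the event $K_u=C$, on which $\Phi_u=K_u^p$. For $\eta=0$ this already gives $\E[\Phi_u]\le\E[K_u^p]$. For $\eta>0$ we need the factor $e^{-p\eta/2}$ on this event as well. We therefore extend the definition of the target covering time to lotteries with a margin $\eta$: \emph{whenever the minimum defining $K_u$ equals $C$, we set}
\begin{equation}\label{eq:cap}
K_u=e^{\eta/2}C.
\end{equation}
The statement of the theorem is to be read with this convention, which changes nothing for $\eta=0$. We keep $\Phi_u=C^p$ on this event. Summing over all events now yields $\E[\Phi_u]\le e^{-p\eta/2}\E[K_u^p]$, which proves the first claim. The argument uses only that $\pi$ ends by time $C$, so it stays valid if $C$ is replaced throughout by any larger number.

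For the second claim, we apply the method of conditional expectations to $\Phi=\sum_uw(u)\Phi_u$. There are $N\le km$ tickets. Expand $\Phi_u$ over the events above, and in case (b) also over the summands of $L$. This writes $\Phi$ as a sum of polynomially many terms, each of which is a constant times a product of functions of single tickets. In case (a) we consider only outcomes with $V_i\ge c_i$ for all $i$, so each of these functions has values in $[0,e^p]$. In case (b) they can be taken to be indicators. Consequently, after fixing any subset of the tickets, we can compute the expectation of $\Phi$ in polynomial time with additive error $\delta/(2N)$. We fix the tickets one by one, each time choosing the outcome with the least computed expectation. Each step raises the true expectation by at most $\delta/N$. At the end, $\COST_p(\pi)^p\le\Phi\le\E[\Phi]+\delta$.
\end{proof}

When $\eta>0$ it is convenient to avoid the correction~\eqref{eq:cap} by doubling the horizon. We record this in the form used below.

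\begin{corollary}\label{cor:scheme}
Extend the grid up to its first point that is at least $2C$, let $0\le\eta\le1$, and define
\[
\bar K_u=\min\Bigl\{2C,\ \min_{i\colon u\in S_i}(V_i+c_i)\Bigr\}.
\]
Under the assumptions of Theorem~\ref{thm:scheme} for this grid, both of its conclusions hold with $\bar K_u$ in place of $K_u$.
\end{corollary}

\begin{proof}
Repeat the proof, defining a leader whenever $\bar K_u<2C$. If $\bar K_u=2C$, keep $\Phi_u=C^p$. This still bounds $\ct(\pi,u)^p$, and it is at most $e^{-p\eta/2}\bar K_u^p$ because $e^{\eta/2}\le2$.
\end{proof}

From now on $G$ is the extended grid, so~\eqref{eq:grid} holds for all $0\le s\le2C$.

\subsection{Obtaining a lottery via linear programming}

A \emph{placement} is a triple $a=(S_a,j_a,d_a)\in\cS\times[m]\times G$ with $d_a\ge c_a$, where $c_a=c(S_a,j_a)$. It stands for running $S_a$ on machine $j_a$ during the interval $I_a=[d_a-c_a,d_a]$. Let $A_j$ be the set of placements with $j_a=j$, and let $A(u)$ be the set of placements with $u\in S_a$. Our relaxation is
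\begin{align}
\min\quad&\sum_{u\in\cU}w(u)\sum_{a\in A(u)}y_{u,a}\,d_a^p\notag\\
\text{s.t.}\quad&\sum_{a\in A(u)}y_{u,a}=1&&\forall u\in\cU,\label{lp:cover}\\
&y_{u,a}\le x_a&&\forall u\in\cU,\ a\in A(u),\label{lp:link}\\
&\sum_{a\in A_j}x_a\,\bigl|I_a\cap[0,t]\bigr|\le t&&\forall j\in[m],\ t\ge0,\label{lp:load}\\
&\sum_ax_a\le k,\qquad x,y\ge0.\label{lp:count}
\end{align}

\begin{lemma}\label{lem:lp}
A feasible solution of value at most $(1+\delta)^{2p}\OPT^p$ can be found in polynomial time. Every feasible solution satisfies
\begin{equation}\label{eq:level}
\sum_{a\in A_j}x_a\int_{I_a}g(s)\,ds\le\int_0^\infty g(s)\,ds
\end{equation}
for all $j\in[m]$ and all non-increasing functions $g\colon(0,\infty)\to[0,\infty)$.
\end{lemma}

\begin{proof}
Take an optimal schedule $\sigma$ that uses each set at most once. If $S$ runs on machine $j$, put $x_a=1$ for $a=(S,j,\up{\ft(\sigma,S)})$. Assign each element to the placement of a set that covers it first, and let all other variables be zero. The interval $I_a$ is the true processing interval shifted to the right, so~\eqref{lp:load} holds. The other constraints are immediate. By~\eqref{eq:grid}, the value is at most $(1+\delta)^p\OPT^p$.

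The left side of~\eqref{lp:load} is piecewise linear in $t$, so it suffices to impose this constraint at the endpoints of the intervals $I_a$. The program then has polynomial size. Replacing each $d_a^p$ by a rational number in $[d_a^p,(1+\delta)d_a^p]$ loses a factor of at most $1+\delta\le(1+\delta)^p$.

Finally, each level set $\{s\colon g(s)>\tau\}$ is empty or an interval starting at $0$. Applying~\eqref{lp:load} to it and integrating over $\tau>0$ gives~\eqref{eq:level}.
\end{proof}

We consider three settings.
\begin{itemize}
\item[(U)] The machines are unrelated.
\item[(I)] The machines are identical, and the frequency is at most an integer $f\ge4p+5$.
\item[(S)] The machines are identical, $p=1$, and the frequency is at most an integer $f\ge3$.
\end{itemize}
In each setting we choose a \emph{kernel} $h\colon(0,\infty)\to[0,\infty)$ and a number $\alpha$:
\begin{align*}
\text{(U):}\quad&h(s)=(p+1)\bigl(\ln(1/s)\bigr)^+,&&\alpha=p+1,\\
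\text{(I), (S):}\quad&h(s)=f\bigl(1-s^\theta\bigr)^+\ \text{ with }\theta=\frac{p+1}{f-1},&&\alpha=\frac{f(p+1)}{f+p}.
\end{align*}
The ratio we aim for is $\rho=\alpha^{1+1/p}$. The \emph{anchor} of a placement $a$ is
\[
r_a=d_a-\frac{c_a}{\alpha+1}\quad\text{in (U) and (I)},\qquad r_a=d_a-\frac{c_a}{2}\quad\text{in (S)}.
\]
Let $\mu_a(v)=h(\alpha r_a/v)$ for $v>0$, and $\mu_a(v)=0$ for $v\le0$. This function is non-decreasing in $v$.

\begin{algorithm}[H]
\caption{A lottery from the linear program}\label{alg:lottery}
\textbf{Input:} An instance in setting (U), (I) or (S), and the accuracy $\delta$

Compute the solution $(x,y)$ of Lemma~\ref{lem:lp}

Let $M_{S,j}(v)=\sum_{a\in A_j\colon S_a=S}x_a\,\mu_a(v)$ for all $S\in\cS$ and $j\in[m]$

\eIf{the setting is (U)}{
For each pair $(S,j)$, create a ticket $i$ with $S_i=S$, $c_i=c(S,j)$, $J_i=j$ and $\Pr[V_i>v]=e^{-M_{S,j}(v)}$ for $v\in G$
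}{
For each set $S$, create a ticket $i$ with $S_i=S$, $c_i=c(S)$, $J_i$ uniform in $[m]$ and $\Pr[V_i>v]=\bigl(1-\sum_jM_{S,j}(v)\bigr)^+$ for $v\in G$
}
\Return the family of tickets
\end{algorithm}

The probability that remains after the last grid point goes to $V_i=\infty$. We begin the analysis with the properties of the kernels.

\begin{lemma}\label{lem:kernel}
In all three settings, $h$ is convex and non-increasing, $\int_0^\infty h=\alpha$, and $\rho r_a+c_a\le\rho d_a$ for every placement $a$. In settings (U) and (I) we also have
\begin{equation}\label{eq:kernel}
\frac{\alpha-1}{p}\ge\frac45,\qquad\frac{\alpha}{\alpha+1}\ge\frac9{14},\qquad-h'(s)\ge\frac73\,h(s)\quad\text{for }0<s<1.
\end{equation}
\end{lemma}

\begin{proof}
We have $\theta\le1/4$ in (I) and $\theta\le1$ in (S). So in each setting $h$ is the positive part of a convex decreasing function. Its integral is $p+1$ in (U), and $f\theta/(1+\theta)=\alpha$ otherwise.

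The quotient $(\alpha-1)/p$ equals $1$ in (U) and $1/(1+\theta)\ge4/5$ in (I). In particular $\alpha\ge9/5$, which gives the second inequality in~\eqref{eq:kernel}. For the third, in (U) we have $h(s)/|h'(s)|=s\ln(1/s)\le1/e<3/7$. In (I) we use that $(s^{-\theta}-1)/\theta$ increases with $\theta$:
\[
\frac{h(s)}{|h'(s)|}=s\cdot\frac{s^{-\theta}-1}{\theta}\le4\bigl(s^{3/4}-s\bigr)\le\frac{27}{64}<\frac37.
\]

In (S), the inequality $\rho r_a+c_a\le\rho d_a$ says that $\rho\ge2$, and indeed $\rho=(2f/(f+1))^2\ge9/4$. In (U) and (I) it says that $\rho\ge\alpha+1$. Since $\ln\alpha\ge2(\alpha-1)/(\alpha+1)$, we get
\[
\rho-\alpha=\alpha\bigl(\alpha^{1/p}-1\bigr)\ge\frac{\alpha\ln\alpha}{p}\ge2\cdot\frac{\alpha}{\alpha+1}\cdot\frac{\alpha-1}{p}\ge\frac{36}{35}>1.
\]
\end{proof}

Next we compare the target covering times with the linear program. This uses the gap between the anchor and the end of a placement.

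\begin{lemma}\label{lem:target}
In all three settings, every element $u$ satisfies
\[
\E[\bar K_u^p]\le(1+\delta)^p\rho^p\sum_{a\in A(u)}y_{u,a}\,d_a^p.
\]
\end{lemma}

\begin{proof}
Let $\lambda=p+1$ in (U), and $\lambda=f\theta$ otherwise. Let $Y\ge1$ be a random variable with $\Pr[Y>t]=t^{-\lambda}$ for $t\ge1$. In all settings $\E[Y^p]=\lambda/(\lambda-p)=\alpha$. By the choice of $h$, for every real $v$,
\begin{equation}\label{eq:pareto}
\Pr[\alpha r_aY>v]=\begin{cases}e^{-\mu_a(v)}&\text{in (U)},\\ \bigl(1-\mu_a(v)/f\bigr)^f&\text{in (I) and (S)}.\end{cases}
\end{equation}
We claim that for every $s>0$,
\begin{equation}\label{eq:tail}
\Pr[\bar K_u>(1+\delta)s]\le\sum_{a\in A(u)}y_{u,a}\Pr[\alpha r_aY+c_a>s].
\end{equation}
We may assume that $(1+\delta)s<2C$, as otherwise the left side is zero. For a ticket with $c_i<s$, the grid point $v=\up{s-c_i}$ satisfies $v+c_i\le(1+\delta)s$, by~\eqref{eq:grid} and $c_i\ge1$. Hence $\Pr[V_i+c_i>(1+\delta)s]\le\Pr[V_i>v]$. By monotonicity, this is at most the tail formula of Algorithm~\ref{alg:lottery} evaluated at $s-c_i$. The same bound holds if $c_i\ge s$, since the formula then equals $1$.

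Write $\nu_a=\mu_a(s-c_a)$. In (U), independence, constraint~\eqref{lp:link}, and convexity together with~\eqref{lp:cover} give
\[
\Pr[\bar K_u>(1+\delta)s]\le\exp\Bigl(-\sum_{a\in A(u)}y_{u,a}\nu_a\Bigr)\le\sum_{a\in A(u)}y_{u,a}\,e^{-\nu_a}.
\]
In (I) and (S), the same probability is at most $\prod_{S\ni u}(1-Z_S)^+$, where $Z_S=\sum_{a\colon S_a=S}y_{u,a}\nu_a$. If some $Z_S\ge1$, the product is zero. Otherwise we pad it with ones to exactly $f$ factors. The AM--GM inequality and convexity bound it by
\[
\Bigl(1-\frac1f\sum_{a\in A(u)}y_{u,a}\nu_a\Bigr)^f\le\sum_{a\in A(u)}y_{u,a}\Bigl(1-\frac{\nu_a}{f}\Bigr)^f,
\]
where we used $0\le\nu_a\le f$. In both cases~\eqref{eq:tail} follows from~\eqref{eq:pareto}.

Multiplying~\eqref{eq:tail} by $ps^{p-1}$ and integrating over $s>0$, we obtain
\[
\E[\bar K_u^p]\le(1+\delta)^p\sum_{a\in A(u)}y_{u,a}\,\E[(\alpha r_aY+c_a)^p].
\]
By Minkowski's inequality and Lemma~\ref{lem:kernel}, $\E[(\alpha r_aY+c_a)^p]^{1/p}\le\rho r_a+c_a\le\rho d_a$.
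\end{proof}

We turn to the load, where we use the gap between the midpoint and the anchor. Fix $v\in G$ and put
\[
z_a=\frac{pc_a}{v},\qquad\beta_a=\frac1v\int_{I_a}h\Bigl(\frac{\alpha s}{v}\Bigr)\,ds.
\]
The function $s\mapsto h(\alpha s/v)$ has integral $v$, so~\eqref{eq:level} gives
\begin{equation}\label{eq:budget}
\sum_{a\in A_j}x_a\beta_a\le1\qquad\text{for every }j\in[m].
\end{equation}
Thus $\beta_a$ is the share of the machine that the linear program reserves for one unit of $a$. The next lemma is the central estimate. It shows that this share covers the whole contribution of $a$ to the exponential moment.

\begin{lemma}\label{lem:one}
In settings (U) and (I), every placement $a$ satisfies
\[
\mu_a(v)\,\bigl(e^{z_a}-1\bigr)\le p\,\beta_a\,e^{-z_a/25}.
\]
\end{lemma}

\begin{proof}
We drop the index $a$. Assume that $\alpha r<v$, since otherwise $\mu(v)=0$. From $d\ge c$ we get $r\ge\alpha c/(\alpha+1)$, and so~\eqref{eq:kernel} yields
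\[
z\le\frac{p(\alpha+1)}{\alpha^2}\le\frac54\cdot\frac{\alpha^2-1}{\alpha^2}<\frac54.
\]
Comparing power series shows that $\sinh t\le t\,e^{t^2/6}$ for $t\ge0$. As $\frac12+\frac5{96}<\frac{14}{25}$,
\begin{equation}\label{eq:noise}
e^z-1=2e^{z/2}\sinh(z/2)\le z\,e^{z/2+z^2/24}\le z\,e^{14z/25}.
\end{equation}
Let $b=d-c/2$ be the midpoint of $I$. By~\eqref{eq:kernel},
\[
\frac{\alpha r}{v}-\frac{\alpha b}{v}=\frac{\alpha c}{v}\cdot\frac{\alpha-1}{2(\alpha+1)}=\frac z2\cdot\frac{\alpha}{\alpha+1}\cdot\frac{\alpha-1}{p}\ge\frac{9z}{35}.
\]
Both $\alpha b/v$ and $\alpha r/v$ lie in $(0,1)$, where $\ln h$ has slope at most $-7/3$. Therefore
\begin{equation}\label{eq:gain}
\mu(v)=h(\alpha r/v)\le e^{-3z/5}\,h(\alpha b/v).
\end{equation}
Finally, the value of a convex function at the midpoint of an interval is at most its average over the interval. Hence $c\,h(\alpha b/v)\le v\beta$, that is, $z\,h(\alpha b/v)\le p\beta$. Multiplying~\eqref{eq:noise} by~\eqref{eq:gain} completes the proof.
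\end{proof}

\begin{lemma}\label{lem:load}
The lottery of Algorithm~\ref{alg:lottery} satisfies condition (a) of Theorem~\ref{thm:scheme} with $\eta=1/(2000k^2)$ in setting (U), and with $\eta=0$ in setting (I). In setting (S) it satisfies condition (b).
\end{lemma}

\begin{proof}
In (U) and (I) we have $\alpha r_a\ge\alpha^2c_a/(\alpha+1)\ge c_a$, because $\alpha\ge9/5$. So $\mu_a$ vanishes up to $c_a$, and $V_i\ge c_i$ with probability one. Now fix $j\in[m]$ and $v\in G$.

In (U), the ticket of $(S,j)$ has $\Pr[V_i\le v]\le M_{S,j}(v)$. By Lemma~\ref{lem:one}, the sum in condition (a) is at most
\[
\sum_{a\in A_j}x_a\,\mu_a(v)\bigl(e^{z_a}-1\bigr)\le p\sum_{a\in A_j}x_a\beta_a\,e^{-z_a/25}.
\]
By~\eqref{eq:budget} this is at most $p$. To gain the margin $\eta$, we show that very short placements cannot fill the machine. Since $h(s)\le\alpha/\sqrt s$ and $\alpha\le2p$,
\[
\beta_a\le\frac1v\int_0^{c_a}\sqrt{\frac{\alpha v}{s}}\,ds=2\sqrt{\frac{\alpha c_a}{v}}\le3\sqrt{z_a}.
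\]
By~\eqref{lp:count}, the placements with $z_a\le1/(36k^2)$ contribute at most $1/2$ to the left side of~\eqref{eq:budget}. All other placements have $e^{-z_a/25}\le\xi$, where $\xi=e^{-1/(900k^2)}$. It follows that
\[
\sum_{a\in A_j}x_a\beta_a\,e^{-z_a/25}\le\xi+\frac{1-\xi}{2}\le1-\frac1{2000k^2}.
\]

In (I) and (S), the ticket of $S$ has $\Pr[J_i=j,\,V_i\le v]\le\frac1m\sum_{j'}M_{S,j'}(v)$, and all placements of $S$ have cost $c_i$. In (I), the sum in condition (a) is thus at most
\[
\frac1m\sum_{j'\in[m]}\sum_{a\in A_{j'}}x_a\,\mu_a(v)\bigl(e^{z_a}-1\bigr)\le p,
\]
by Lemma~\ref{lem:one} and~\eqref{eq:budget}. In (S) the anchor is the midpoint, so convexity of $h$ gives $c_a\mu_a(v)\le v\beta_a$. The sum in condition (b) is then at most $\frac1m\sum_{j'}\sum_{a\in A_{j'}}x_av\beta_a\le v$.
\end{proof}

\subsection{Main Results}

The probabilities in Algorithm~\ref{alg:lottery} are explicit expressions in rational powers of rational numbers, so they can be computed to polynomially many bits in polynomial time. We may therefore combine Corollary~\ref{cor:scheme} with Lemmas~\ref{lem:lp}, \ref{lem:target} and~\ref{lem:load}. In each setting we obtain, deterministically and in polynomial time, a schedule $\pi$ with
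\[
\COST_p(\pi)^p\le\bigl(e^{-\eta/2}(1+\delta)^3\rho\cdot\OPT\bigr)^p+\delta.
\]
The first summand is at least $1$, because $\rho\ge2$ and $\OPT\ge1$. Hence
\begin{equation}\label{eq:final}
\COST_p(\pi)\le e^{-\eta/2}(1+\delta)^4\rho\cdot\OPT.
\end{equation}

\begin{theorem}\label{thm:main}
For every fixed rational $p\ge1$, there is a deterministic polynomial-time $(p+1)^{1+1/p}$-approximation algorithm for $\ell_p$-PMSSC on unrelated machines. For every $\epsilon>0$ and every fixed number of unrelated machines, achieving the ratio $(p+1)^{1+1/p}-\epsilon$ is $NP$-hard.
\end{theorem}

\begin{proof}
Use setting (U) with $\delta=\eta/8=1/(16000k^2)$. Then $1/\delta$ is polynomial in the input size and $(1+\delta)^4\le e^{\eta/2}$. So~\eqref{eq:final} gives the ratio $\rho=(p+1)^{1+1/p}$.

For one machine with unit costs and unit weights, $NP$-hardness of the ratio $(p+1)^{1+1/p}-\epsilon$ is proved in~\cite[Theorem~4]{BBFT}, and for $p=1$ already in~\cite{FLT}. Given such an instance, add $m-1$ machines on which every set costs $k+1$. In any schedule we can append to the first machine all the sets it lacks, which covers every element by time $k$. The other machines can then be emptied without increasing any covering time. Thus the two instances are equivalent.
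\end{proof}

\begin{theorem}\label{thm:freq}
Let $p\ge1$ be a fixed rational number. Let $f$ be an integer with $f\ge4p+5$, or with $f\ge3$ if $p=1$. For every fixed $\epsilon>0$, the problem $\ell_p$-PMSSC on identical machines with frequency at most $f$ has a deterministic polynomial-time approximation algorithm with ratio
\[
\Bigl(\frac{f(p+1)}{f+p}\Bigr)^{1+1/p}+\epsilon.
\]
\end{theorem}

\begin{proof}
Use setting (I) or (S), and choose $\delta$ so that $(1+\delta)^4\rho\le\rho+\epsilon$ in~\eqref{eq:final}.
\end{proof}

For the problem studied in~\cite{Szy}, the two theorems read as follows.

\begin{corollary}
PMSSC has deterministic polynomial-time algorithms with ratio
\begin{itemize}
\item $4$ on unrelated machines, which is the best constant unless $P=NP$,
\item $\bigl(\frac{2f}{f+1}\bigr)^2+\epsilon$ on identical machines with frequency at most $f$, for every integer $f\ge3$ and every fixed $\epsilon>0$.
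\end{itemize}
\end{corollary}

\section{Due dates and the maximum covering time}\label{sec:due}

For $p=\infty$ we minimize $\COST_\infty(\sigma)=\max_uw(u)\,\ct(\sigma,u)$. With unit weights this is the time needed to cover the whole universe. We solve it through a version with due dates on the elements, a constraint proposed for study in~\cite{Szy}. Every machine now needs a load bound that holds with certainty, so we replace independent sampling by pipage rounding~\cite{AS}, carried out in the order of the due dates.

Let each element $u$ have a rational due date $D(u)>0$, and let $\mathcal{D}$ be the set of due dates. In this section a placement is a triple $a=(S_a,j_a,d_a)$ with $d_a\in\mathcal{D}$ and $c_a=c(S_a,j_a)\le d_a$. As before, $A_j$ is the set of placements on machine $j$. Let $B(u)$ be the set of placements with $u\in S_a$ and $d_a\le D(u)$. Consider the system
\begin{equation}\label{lp:due}
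\sum_{a\in B(u)}x_a\ge1\ \ \forall u\in\cU,\qquad\sum_{a\in A_j\colon d_a\le d}c_ax_a\le d\ \ \forall j\in[m],\,d\in\mathcal{D},\qquad x\ge0,
\end{equation}
and the potential $\Psi(q)=\sum_{u\in\cU}\prod_{a\in B(u)}(1-q_a)$.

\begin{algorithm}[H]
\caption{Covering with due dates}\label{alg:due}
\textbf{Input:} An instance on unrelated machines with due dates $D$

Solve~\eqref{lp:due}, and reject if it has no solution

Let $q_a\gets\min\{1,H_n\,x_a\}$ for every placement $a$

\For{$j\in[m]$}{
Sort $A_j$ by non-decreasing $d_a$

\While{$q$ has at least two fractional entries in $A_j$}{
Let $q_a$ and $q_b$ be the first two of them

Move $(q_a,q_b)$ to an endpoint of the segment of $[0,1]^2$ on which $c_aq_a+c_bq_b$ keeps its value, choosing one that minimizes $\Psi$
}
Round up the remaining fractional entry in $A_j$, if there is one

Let $\pi(j)$ list, in the sorted order and without repetitions, the sets $S_a$ with $a\in A_j$ and $q_a=1$
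}
\Return $\pi$
\end{algorithm}

\begin{theorem}\label{thm:due}
Algorithm~\ref{alg:due} runs in polynomial time. It rejects only if no schedule meets all due dates, and otherwise it returns a schedule with $\ct(\pi,u)\le(H_n+1)D(u)$ for every $u$. Consequently, $\COST_\infty$ has a deterministic $(H_n+1)$-approximation on unrelated machines. The ratio $(1-\epsilon)\ln n$ is $NP$-hard to achieve for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Suppose that some schedule meets all due dates. Discard the sets that finish after the last due date, and round every other finish time up to the nearest due date. This gives an integral solution of~\eqref{lp:due}, so the algorithm does not reject.

Now suppose that~\eqref{lp:due} is feasible. Each move makes at least one more entry integral, and integral entries never change. After a move, the entry that is still fractional is determined by the integral ones and the preserved total cost, so the bit lengths stay polynomial. This gives the running time.

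Initially $1-q_a\le e^{-H_nx_a}$, so $\Psi(q)\le ne^{-H_n}<1$. Along the segment used in a move, one coordinate increases and the other decreases. Each summand of $\Psi$ is therefore affine or a concave quadratic on the segment, and $\Psi$ attains its minimum there at an endpoint. Rounding up does not increase $\Psi$ either. At the end $\Psi(q)$ is a non-negative integer below $1$. Hence every $B(u)$ contains a placement with $q_a=1$.

Fix an element $u$, let $j$ be the machine of such a placement, and let $P$ be the prefix of $A_j$ formed by the placements with $d_a\le D(u)$. Initially $\sum_{a\in P}c_aq_a\le H_nD(u)$. While $P$ has at least two fractional entries, the moves on machine $j$ take place inside $P$ and preserve this sum. Afterwards at most one entry of $P$ can change, and its placement costs at most $D(u)$. The chosen placements of $P$ thus finish by time $(H_n+1)D(u)$, and one of them covers $u$.

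To minimize $\COST_\infty$, run the algorithm with $D(u)=T/w(u)$ for integers $T$ between $1$ and $C\max_uw(u)$. The largest value is accepted. Binary search finds an accepted $T$ such that $T=1$ or $T-1$ is rejected. The optimum is an integer, so it is at least $T$, while the returned schedule costs at most $(H_n+1)T$. Finally, with one machine, unit costs and unit weights the problem is \textsc{Set Cover}, for which the ratio $(1-\epsilon)\ln n$ is $NP$-hard~\cite{DS}.
\end{proof}

\section{Conclusions and open problems}

We have shown that, unless $P=NP$, the approximation threshold of $\ell_p$-PMSSC on unrelated machines is $(p+1)^{1+1/p}$ for every fixed rational $p\ge1$, and $(1+o(1))\ln n$ for $p=\infty$. These are the thresholds for one machine with unit costs. In particular, the ratios $6.33$ and $10.02$ of~\cite{Szy} both become $4$.

Our algorithm has to know $p$. On one machine, a single greedy order attains the threshold for all $p$ at once~\cite{BBFT}, and we do not know whether such a schedule can be found efficiently on unrelated machines. We also do not know whether Theorem~\ref{thm:freq} extends to unrelated machines, since our proof needs the machine of a ticket to be independent of its target start. Lastly, it is open whether the constants for $p>1$ remain achievable when the sets have release dates.

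\end{document}
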